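\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\bn}{{\bf n}}
\newcommand{\bm}{{\bf m}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cG}{{\cal G}}

\begin{document}
\title{\Large\bf Monotone Classification under Class Imbalance:\\ An Inverse Sampling Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With unequal class sizes, additional training observations can make a classifier worse, and a common remedy is to discard some of them. We show that, for any fixed number $J$ of classes, every classification rule can be converted into a randomized rule whose expected balanced accuracy never decreases when an observation is added to any class. This holds for all distributions and all class sizes. Compared with the original rule trained on between a quarter and a half of each class, the new rule loses at most a constant depending on $J$ times $\sqrt{\log\log(4\rho)/n_{\min}}$. Here $n_{\min}$ is the smallest class size and $\rho$ is the ratio of the largest size to the smallest. For $\rho\ge2$, this order is optimal in the worst case over rules, distributions and class sizes in the given range. The construction uses inverse sampling to give a classifier of unknown accuracy a nearly prescribed accuracy. In contrast, for two classes in dimension at least three, a non-constant weighted nearest neighbor vote is harmed by each additional observation under some pair of smooth densities.
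\end{abstract}

\section{Introduction}

The most troubling feature of imbalanced data is that correctly labeled observations can do damage. If the majority class grows while the minority class stays fixed, the nearest neighbor classifier \citep{cover} eventually ignores the minority wherever the two classes overlap. The usual remedies are to reweight the classes, to remove majority observations \citep[e.g.,][]{kubat}, or to create minority observations \citep[e.g.,][]{chawla}. \citet{garg} argued that none of these should be necessary. They proposed a classifier based on the negative binomial waiting time for the $k$-th minority neighbor, and studied its consistency. Error bounds and minimax rates are also available for weighting and undersampling \citep{hang,chatterji,aghbalou}. These results leave the underlying question open. \emph{Can a classifier profit from the surplus observations of the larger classes, and yet never be harmed by them?}

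For a single sample size, the corresponding question goes back to \citet[Section~6.8]{dgl}, who conjectured that no universally consistent rule has a monotone expected error. \citet{viering} and \citet{mhammedi} obtained weaker forms of monotonicity, and \citet{pestov} disproved the conjecture. The closest earlier work is by \citet{bousquet}. They showed that any rule can be made monotone in the sample size $n$, at the cost of a constant fraction of the sample and an additional error $O(\sqrt{\log n/n})$. Their method passes through a chain of candidate classifiers, and it uses a larger validation sample at each update. Neither ingredient is available here. Vectors of class sizes do not form a chain. Also, when only the majority grows, new candidates keep arriving while no new minority observations are available to judge them. One can restore a single sample size by cutting all classes down to the smallest one, but this can raise the error from nearly $0$ to nearly $1/2$ (see Section~\ref{sec:example}).

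In this article, we answer the question in the affirmative and determine the worst-case price, up to constants depending on the number of classes. In Section~\ref{sec:method}, we convert an arbitrary rule into a randomized rule whose expected balanced accuracy is monotone in every class size. Apart from a constant fraction of each class, the price is of order $\sqrt{\log\log(4\rho)/n_{\min}}$, and we prove a matching lower bound for $\rho\ge2$. So the worst-case price tends to zero exactly when $\log\log(4\rho)=o(n_{\min})$. We take from \citet{bousquet} the use of prefixes and held-out data, the reversal of classifiers that are worse than chance, and the idea of keeping some accuracy in reserve. The new ingredient, suggested by the waiting times of \citet{garg}, is a way of combining classifiers under which an extra candidate never hurts, even though the validation sample stays the same. In Section~\ref{sec:nn}, we show that, for two classes in dimension at least three, the familiar nearest neighbor rules do not have these guarantees. Section~\ref{sec:end} contains some concluding remarks.

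\section{The proposed classifier}
\label{sec:method}

Let $P=(P_1,\ldots,P_J)$, $J\ge2$, be probability distributions on a measurable space ${\cal X}$. A \emph{classifier} is a measurable map $h=(h^{(1)},\ldots,h^{(J)})$ from ${\cal X}$ to the probability simplex, where $h^{(j)}(x)$ is the probability of assigning $x$ to Class-$j$. Its balanced accuracy, called the overall recall by \citet{garg}, and its \emph{gain} over random guessing are
\[
\cR(h)=\frac1J\sum_{j=1}^J\int h^{(j)}\,dP_j,\qquad \gamma(h)=\cR(h)-\frac1J .
\]
For each vector $\bn=(n_1,\ldots,n_J)$ of non-negative integers, a \emph{rule} $A$ constructs a classifier from independent samples of sizes $n_j$ from $P_j$. It does so measurably, and it may use auxiliary randomness. Let $\cR_{\bn}(A)$ be the expected balanced accuracy of this classifier. We call $A$ \emph{monotone} if $\cR_{\bn}(A)\le\cR_{\bn'}(A)$ for every $P$ whenever $\bn\le\bn'$ coordinatewise.

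Suppose that we select one classifier from a list using validation data. A new candidate may look best by chance and displace a better one, so a longer list can hurt. The largest \emph{lower confidence bound} in the list, however, can only increase. We therefore weaken the selected classifier until its gain is nearly equal to its lower confidence bound. This requires division by the unknown gain, which can be done with a waiting time, as in inverse sampling \citep{haldane}.

Let $u\equiv(1/J,\ldots,1/J)$ denote random guessing. For $-1/(J-1)\le w\le1$, the map $h[w]=u+w(h-u)$ is a classifier with gain $w\gamma(h)$. We call $h[-1/(J-1)]$ the \emph{reflection} of $h$. A \emph{block} consists of one observation $X_j$ from each class and an independent uniform variable $U$ on $[0,1]$. Given $h$, a block produces the step $+1$ if
\[
U\le \frac12\Big(1+\frac1J\sum_{j=1}^Jh^{(j)}(X_j)-\frac1J\Big),
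\]
and the step $-1$ otherwise. So $T$ independent blocks produce a simple random walk $S_0=0,S_1,\ldots,S_T$ with drift $\gamma=\gamma(h)$. Write $z=\sqrt T\gamma$.

Fix $v>0$ and $0\le p\le v$. Put $b_0=\lceil v\sqrt T/(J-1)\rceil$ and $b=(J-1)b_0$, so that $v\le b/\sqrt T\le v+J$. Let $\tau$ be the first time the walk reaches $-b_0$ or $b$, with $\tau=T$ if it reaches neither. Let $S'_{\tau'}$ be an independent copy of $S_\tau$, computed from $T$ further blocks. Define
\begin{equation}\label{eq:W}
W=\frac{p\,\tau}{b\sqrt T}\cdot\frac{S'_{\tau'}}{b}.
\end{equation}
The first factor lies in $[0,1]$ and the second in $[-1/(J-1),1]$, so $h[W]$ is a classifier. The identity $\gamma E\tau=ES_\tau$ of \citet{wald} gives
\begin{equation}\label{eq:square}
\sqrt T\,E\gamma(h[W])=p\,q(z,v),\qquad\text{where } q(z,v)=(ES_\tau/b)^2\in[0,1].
\end{equation}
We suppress the dependence of $q$ on $T$. Thus the expected gain is never negative, and we shall see that it is very close to $p/\sqrt T$ when $v$ and $z-v$ are large. Algorithm~\ref{algo} uses this device to combine a list of classifiers.

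\begin{algorithm}[h]
\caption{Combining a list of classifiers\label{algo}}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\REQUIRE A finite list $h_i$, $i\in I$; weights $\omega_i>0$ with $\sum_{i\in I}\omega_i\le1$; $3T$ blocks.
\STATE Put $\varepsilon_i=10J\sqrt{\log(e/\omega_i)}$ and $r_I=1-\sum_{i\in I}\omega_i$.
\STATE From the first $T$ blocks, compute $Z_i=S_T/\sqrt T$ for each $h_i$, and put $V_i=Z_i-2\varepsilon_i$. Call $i$ \emph{qualified} if $V_i\ge\varepsilon_i$.
\IF{some index is qualified}
\STATE Let $i$ be the \emph{leader}, i.e., the qualified index with the largest $V_i$. Ties are broken by a fixed order that does not depend on $I$. Put $v=V_i$ and $p=V_i-r_I$.
\ELSE
\STATE Draw $i\in I$ with probability $\omega_i$, and put $v=\varepsilon_i$ and $p=2-r_I$. With the remaining probability $r_I$, return $u$.
\ENDIF
\RETURN $h_i[W]$, where $W$ is computed for $h_i$ by \eqref{eq:W} from the other $2T$ blocks.
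\end{algorithmic}
\end{algorithm}

Given any rule $A$, we now define the proposed rule $M$. Let $\kappa$ be the smallest power of two with $\kappa\ge2^{17}J^4$, and let $a=2J\log_2\kappa$. If $n_{\min}=\min_jn_j<6$, then $M$ returns $u$. Otherwise, let $T$ be the largest member of $\{1,\kappa^2,\kappa^4,\ldots\}$ with $6T\le n_{\min}$, and form $3T$ blocks from the even-numbered observations of the classes. For each vector ${\bf s}$ of non-negative integers with $2^{s_j}\le n_j/2$ for all $j$, apply $A$ to the first $2^{s_j}$ odd-numbered observations of Class-$j$, $j=1,\ldots,J$. Put the resulting classifier $h_{\bf s}$ and its reflection in the list, each with weight
\begin{equation}\label{eq:weights}
\omega_{\bf s}=\frac12\prod_{j=1}^J\frac1{3a}\Big(1+\frac{|s_j-\log_2T|}{a}\Big)^{-2}.
\end{equation}
The total weight is at most $1$, since $\sum_{s\in\mathbb Z}(1+|s|/a)^{-2}\le1+2a\le3a$. The rule $M$ returns the output of Algorithm~\ref{algo}.

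\subsection{Monotonicity and consistency}

For $n_{\min}\ge2$, let $n_j^-$ be the largest power of two not exceeding $n_j/2$, so that $n_j/4<n_j^-\le n_j/2$. Write $\bn^-=(n_1^-,\ldots,n_J^-)$. Our main result makes no assumption on $P$ or on $A$.

\begin{theorem}\label{thm:main}
For each $J\ge2$, there is a constant $C_J$ such that the following hold for every measurable space ${\cal X}$, every rule $A$ and every $P$.

\noindent(i) $1/J\le\cR_{\bn}(M)\le\cR_{\bn'}(M)$ whenever $\bn\le\bn'$.

\noindent(ii) If $n_{\min}\ge2$ and $\bm\le\bn/2$ is a vector with entries in $\{1,2,4,\ldots\}$, then
\[
\cR_{\bn}(M)\ge\cR_{\bm}(A)-C_J\sqrt{\frac{\log\big(2+\max_j|\log(m_j/n_{\min})|\big)}{n_{\min}}}.
\]
In particular, with $\rho=\max_jn_j/n_{\min}$,
\begin{equation}\label{eq:price}
\cR_{\bn}(M)\ge\cR_{\bn^-}(A)-2C_J\sqrt{\frac{\log\log(4\rho)}{n_{\min}}}.
\end{equation}
\end{theorem}

\begin{proof}
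In Steps 1--5, the classifiers in the list are fixed. Put $c=1/(9J^2)$.

\medskip\noindent\underline{Step 1: The stopped walk.} We show that, for $v\ge4J$ and $T\ge1$,
\begin{align}
c\min(1,z^2/v^2)&\le q(z,v)\le\min(1,z^2/v^2),\label{eq:q}\\
v\{1-q(z,v)\}&\le4ve^{-v^2/J}+2E\big(v+J-S_T/\sqrt T\big)_+.\label{eq:short}
\end{align}
Let $\mu=ES_\tau/b=\gamma E\tau/b$, so that $q=\mu^2$. The upper bound in \eqref{eq:q} follows from $|S_\tau|\le b$, $\tau\le T$ and $b\ge v\sqrt T$.

Since $b_0\ge4\sqrt T$, Kolmogorov's inequality shows that $\max_{t\le T}|S_t-\gamma t|<b_0/2$ with probability at least $3/4$. On this event, either $\tau=T$, or $|S_\tau|\ge b_0$ and hence $|\gamma|\tau>b_0/2$. Using $b\le2v\sqrt T$, we get
\[
|\mu|\ge\frac3{4b}\min\Big(|\gamma|T,\frac{b_0}2\Big)\ge\frac34\min\Big(\frac{|z|}{2v},\frac1{2J}\Big)\ge\frac1{3J}\min\Big(\frac{|z|}v,1\Big).
\]
This proves \eqref{eq:q}.

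If $z<v/2$, the left side of \eqref{eq:short} is at most $v<2(v-z)$, and Jensen's inequality gives the claim. If $z\ge v/2$, the probability of reaching $-b_0$ is at most $\{(1-\gamma)/(1+\gamma)\}^{b_0}\le e^{-2\gamma b_0}\le e^{-v^2/J}$. Also,
\[
b-S_\tau\le2b\,{\mathbb I}\{S_\tau=-b_0\}+(b-S_T)_+ .
\]
Now \eqref{eq:short} follows from $v(1-\mu^2)\le2v(1-\mu)=(2v/b)E(b-S_\tau)$ and $v\le b/\sqrt T\le v+J$.

\medskip\noindent\underline{Step 2: Notation and tail bounds.} Put
\[
z_i=\sqrt T\gamma(h_i),\quad D_i=Z_i-z_i,\quad q_i=q(z_i,\varepsilon_i),\quad \Psi_I=\sum_{i\in I}\omega_iq_i\le1.
\]
Let $Y_I$ be $\sqrt T$ times the conditional expected gain of the output of Algorithm~\ref{algo}, given the first $T$ blocks. Let $G_I=EY_I$. By \eqref{eq:square},
\begin{equation}\label{eq:Y}
Y_I=\begin{cases}(V_l-r_I)\,q(z_l,V_l)&\text{if $l$ is the leader},\\ (2-r_I)\Psi_I&\text{if no index is qualified}.\end{cases}
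\end{equation}
In particular, $Y_I\ge0$. The choice of $\varepsilon_i$ gives $\varepsilon_i\ge10J$ and
\begin{equation}\label{eq:delta}
e^{-\varepsilon_i^2/4}\le\delta_i:=e^{-\varepsilon_i^2/(2J)}=(\omega_i/e)^{50J}\le c\,\omega_i/50 .
\end{equation}
By Hoeffding's lemma, $Ee^{\lambda D_i}\le e^{\lambda^2/2}$ for all real $\lambda$. For $t\ge1$, we have $x\,{\mathbb I}\{x\ge t\}\le te^{t(x-t)}$. Therefore,
\begin{equation}\label{eq:tail}
\Pr(D_i\ge t)\le E[D_i;D_i\ge t]\le te^{-t^2/2}\le e^{-t^2/4},\qquad t\ge1.
\end{equation}
We never use independence of the $D_i$ for different $i$.

Define the shortfall $H_i=V_i\{1-q(z_i,V_i)\}$ if $i$ is qualified, and $H_i=0$ otherwise. Let $Z_i'$ be an independent copy of $Z_i$. The function $ve^{-v^2/J}$ decreases on $[\varepsilon_i,\infty)$, and $x_+\le e^{\varepsilon_ix}$. So \eqref{eq:short} gives
\begin{equation}\label{eq:H}
\begin{split}
EH_i&\le4\varepsilon_ie^{-\varepsilon_i^2/J}+2Ee^{\varepsilon_i(Z_i-Z_i'+J-2\varepsilon_i)}\\
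&\le4\varepsilon_ie^{-\varepsilon_i^2/J}+2e^{J\varepsilon_i-\varepsilon_i^2}\le6\delta_i\le c\,\omega_i/8 .
\end{split}
\end{equation}
For any list, the event $\cG=\{\sum_lH_l<1\}$ therefore has probability at least $3/4$. On $\cG$, every qualified $l$ satisfies $q(z_l,V_l)\ge1/2$.

\medskip\noindent\underline{Step 3: An extra candidate never hurts.} Let $I'=I\cup\{i\}$, where $i\notin I$ and the total weight of $I'$ is at most $1$. We show that
\begin{equation}\label{eq:add}
G_{I'}\ge G_I .
\end{equation}
Note that $r_{I'}=r_I-\omega_i$. Define $\cG$ using the list $I'$, and let $F$ be the event that $i$ is the leader of $I'$. Outside $F$, there are two possibilities. If no index of $I'$ is qualified, then $Y_{I'}-Y_I=\omega_i\Psi_I+(2-r_{I'})\omega_iq_i$. Otherwise, $I$ and $I'$ have the same leader $l$, and $Y_{I'}-Y_I=\omega_iq(z_l,V_l)$. Hence
\begin{equation}\label{eq:off}
Y_{I'}-Y_I\ge\tfrac12\,\omega_i\max(\Psi_I,q_i)\,{\mathbb I}_{\cG}\qquad\text{outside }F.
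\end{equation}

First suppose that $z_i\ge\varepsilon_i$. Then $q_i\ge c$ by \eqref{eq:q}. On $F$, the value $V_i$ is at least $2$ and at least $V_l$ for every qualified $l$. So \eqref{eq:Y} gives $Y_I\le V_i-r_I$ and $Y_{I'}\ge V_i-r_{I'}-H_i$, whence $Y_{I'}-Y_I\ge\omega_i-H_i$. Together with \eqref{eq:off}, this shows that $Y_{I'}-Y_I\ge\frac12c\,\omega_i{\mathbb I}_{\cG}-H_i$ everywhere. By \eqref{eq:H}, the expectation of the right side is at least $3c\,\omega_i/8-c\,\omega_i/8>0$.

Now suppose that $z_i<\varepsilon_i$. Then $V_i<D_i-\varepsilon_i$. So $F\subset\{D_i\ge2\varepsilon_i\}$ and $\Pr(F)\le\delta_i\le1/4$. It follows that $\Pr(\cG\setminus F)\ge1/2$. Since $Y_{I'}\ge0$, \eqref{eq:off} gives
\[
G_{I'}-G_I\ge\omega_i\Psi_I/4-E[Y_I;F].
\]
The part of $F$ on which no member of $I$ is qualified contributes at most $2\delta_i\Psi_I$ to $E[Y_I;F]$. On the part where $l$ is the leader of $I$, we have $\varepsilon_l\le V_l\le V_i<D_i-\varepsilon_i$. There, \eqref{eq:q} also gives $q(z_l,V_l)\le\min(1,z_l^2/\varepsilon_l^2)\le q_l/c$. By \eqref{eq:tail} and \eqref{eq:delta}, this part contributes at most
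\[
\frac{q_l}c\,E[D_i;D_i\ge\varepsilon_i+\varepsilon_l]\le\frac{q_l}c\,\delta_i\delta_l\le\delta_i\,\omega_lq_l .
\]
Summing over $l\in I$, we get $E[Y_I;F]\le3\delta_i\Psi_I\le\omega_i\Psi_I/4$. This proves \eqref{eq:add}.

\medskip\noindent\underline{Step 4: Bounds on the gain.} For a non-empty list, put $y_i=\min(1,z_i^2/\varepsilon_i^2)$, $Q=\sum_{i\in I}\omega_iy_i\le1$ and $B=\max_{i\in I}(z_i-\varepsilon_i)_+$. We show that
\begin{equation}\label{eq:sand}
G_I\ge\max_{i\in I}(z_i-4\varepsilon_i),\qquad G_I\ge cQ/2,\qquad G_I\le B+3Q .
\end{equation}
For each $i\in I$, we have $Y_I\ge V_i-\varepsilon_i-\sum_lH_l$. Indeed, the right side is negative if $i$ is not qualified. If $i$ is qualified and $l$ is the leader, then $Y_I\ge V_l-1-H_l$ and $V_l\ge V_i$. Taking expectations and using \eqref{eq:H} gives the first bound.

On $\cG$, \eqref{eq:Y} shows that $Y_I\ge\Psi_I$, whether or not there is a leader. Since $\Psi_I\ge cQ$, the second bound follows.

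If no index is qualified, then $Y_I\le2Q$. If $l$ is the leader, then $Y_I\le V_ly_l$, where $V_l=(z_l-\varepsilon_l)+(D_l-\varepsilon_l)$. In both cases,
\[
Y_I\le B+2Q+\sum_{l\in I}y_lD_l\,{\mathbb I}\{D_l\ge\varepsilon_l\}.
\]
The third bound now follows from \eqref{eq:tail} and \eqref{eq:delta}.

\medskip\noindent\underline{Step 5: Increasing $T$ by the factor $\kappa^2$ never hurts.} Suppose that the list consists of pairs, each formed by a classifier and its reflection with equal weights. Replace $T$ by $T'=\kappa^2T$. Replace the weights by $\omega_i'\ge e^{-2}\omega_i$, with total at most $1$, and mark the new quantities by primes. We show that the expected gain does not decrease, that is, $G_I'/\kappa\ge G_I$.

We have $z_i'=\kappa z_i$ and $\varepsilon_i'\le2\varepsilon_i$. So \eqref{eq:sand} gives
\begin{equation}\label{eq:new}
G_I'/\kappa\ge z_i-8\varepsilon_i/\kappa\qquad\text{for all }i\in I.
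\end{equation}
Let $\zeta=\max_iz_i/\varepsilon_i$. The two gains in a pair have the form $\gamma$ and $-\gamma/(J-1)$. Hence $\zeta\ge0$ and $|z_i|/\varepsilon_i\le J\zeta$ for all $i$. There are three cases.

(a) Suppose that $B>0$, and let $i$ attain this maximum. By \eqref{eq:sand} and \eqref{eq:new},
\[
G_I\le z_i-\varepsilon_i+3\le z_i-\varepsilon_i/2\le G_I'/\kappa .
\]

(b) Suppose that $B=0$ and $\zeta\ge16/\kappa$. Since $y_i\le|z_i|/\varepsilon_i$, we have $G_I\le3Q\le3J\zeta$. For an index $i$ attaining $\zeta$, \eqref{eq:new} gives $G_I'/\kappa\ge\zeta\varepsilon_i/2\ge5J\zeta$.

(c) Suppose that $B=0$ and $\zeta<16/\kappa$. Then $\kappa|z_i|/(2\varepsilon_i)\le8J$ for all $i$, and so
\[
Q'\ge e^{-2}\sum_{i\in I}\omega_i\min\Big(1,\frac{\kappa^2z_i^2}{4\varepsilon_i^2}\Big)\ge\frac{\kappa^2Q}{256e^2J^2}.
\]
Since $\kappa\ge2^{17}J^4$, \eqref{eq:sand} gives $G_I'/\kappa\ge\kappa Q/(4608e^2J^4)\ge3Q\ge G_I$.

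\medskip\noindent\underline{Step 6: Conclusion.} Regard the samples as initial segments of $J$ infinite sequences. Condition on all odd-numbered observations and on the auxiliary randomness of $A$. Then all $h_{\bf s}$ are fixed, and the distribution of the blocks is unchanged.

Since $G_I\ge0$, we have $\cR_{\bn}(M)\ge1/J$ for all $\bn$, with equality if $n_{\min}<6$. Now let $\bn\le\bn'$ and $n_{\min}\ge6$. The list for $\bn'$ contains the list for $\bn$. Keep the value of $T$ belonging to $\bn$, and add the missing classifiers one at a time with the weights \eqref{eq:weights}. By Step 3, the expected gain does not decrease. Then multiply $T$ by $\kappa^2$ until the value belonging to $\bn'$ is reached. Each multiplication increases $\log_2T$ by $a/J$, and so it multiplies each weight \eqref{eq:weights} by at least $(1+1/J)^{-2J}\ge e^{-2}$. Thus Step 5 applies. Removing the conditioning proves (i).

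Part (ii) is trivial for $n_{\min}<6$ if $C_J\ge3$. Otherwise, write $m_j=2^{s_j}$. The first bound in \eqref{eq:sand} gives
\[
\cR_{\bn}(M)\ge\cR_{\bm}(A)-40J\sqrt{\log(e/\omega_{\bf s})/T}.
\]
Here $n_{\min}/(6\kappa^2)<T\le n_{\min}$ and $\log_2(6\kappa^2)\le a$. Consequently,
\[
\log(e/\omega_{\bf s})\le\log(2e)+J\log(3a)+2\sum_{j=1}^J\log\big(2+|\log(m_j/n_{\min})|\big),
\]
which proves the first claim of (ii). For $\bm=\bn^-$, we have $|\log(m_j/n_{\min})|\le\log(4\rho)$. Since $\log(2+x)\le4\log x$ for $x\ge\log4$, \eqref{eq:price} follows.
\end{proof}

Part (ii) compares $M$ with every dyadic pattern of undersampling at once, not only with $\bn^-$. In particular, we may take all $m_j$ equal to the largest power of two not exceeding $n_{\min}/2$. The remainder is then $O(n_{\min}^{-1/2})$, whatever the imbalance. So, if $A$ is Bayes risk consistent for $P$ along balanced samples, then $M$ is consistent for $P$ whenever $n_{\min}\to\infty$, however fast the other classes grow.

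\subsection{The price of monotonicity}

We now show that the iterated logarithm in \eqref{eq:price} is necessary. For rules $A$ and $M'$, an integer $N\ge2$ and a number $\rho\ge2$, define
\[
\Delta_{N,\rho}(A,M')=\sup_P\ \max_{\bn:\ N\le n_j\le\rho N\text{ for all }j}\ \big\{\cR_{\bn^-}(A)-\cR_{\bn}(M')\big\}.
\]
Without the requirement of monotonicity, this quantity can be made zero by running $A$ on a subsample. By Theorem~\ref{thm:main}, the monotone rule $M$ satisfies
\[
\Delta_{N,\rho}(A,M)\le\min\Big\{1,\,2C_J\sqrt{\log\log(4\rho)/N}\Big\}
\]
for all $N$ and $\rho$ simultaneously.

\begin{theorem}\label{thm:lower}
Let $J\ge2$ and ${\cal X}=[0,1)$. There is a rule $A$ such that, for every monotone rule $M'$, every integer $N\ge2$ and every $\rho\ge2$,
\[
\Delta_{N,\rho}(A,M')\ge\frac1{26J}\min\Bigg\{1,\sqrt{\frac{\log\log(4\rho)}{N}}\Bigg\}.
\]
\end{theorem}

\begin{proof}
We use a standard second moment argument. Let $\phi_0,\phi_1,\ldots$ be the Rademacher functions. They take the values $\pm1$, have mean zero, and are orthonormal. Let $h_s$ assign $x$ to Class-$J$ if $\phi_s(x)=1$, and to Class-1 otherwise. At sizes $\bm$, let $A$ return $h_s$ with $s=\lfloor\log_2\max(m_1,1)\rfloor$.

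Put $K=\lfloor\log_2\rho\rfloor+1\ge2$ and $\theta=\min\{1,\sqrt{\log K/(2N)}\}$. Under $P^{(s)}$, let Class-$J$ have density $1+\theta\phi_s$, and let all other classes be uniform. Any classifier $h$ then has gain $\theta c_s(h)/(2J)$, where $c_s(h)=\int_0^1(2h^{(J)}-1)\phi_s$. Note that $c_s(h_s)=1$. Bessel's inequality gives $\sum_sc_s(h)^2\le1$.

Consider the size vectors $\bn=(2^tN,N,\ldots,N)$ for $t=0,\ldots,K-1$. At the corresponding vectors $\bn^-$, the rule $A$ returns $K$ different classifiers $h_s$, say with $s\in{\cal S}$. Let $\hat h$ be the output of $M'$ at the largest of the vectors $\bn$. By monotonicity, its expected gain is at least that of $M'$ at each of the others. Writing $E_s$ for expectation under $P^{(s)}$, we obtain
\[
\Delta_{N,\rho}(A,M')\ge\frac{\theta}{2J}\Big(1-\frac1K\sum_{s\in{\cal S}}E_sc_s(\hat h)\Big).
\]
Let $E_*$ denote expectation when all classes are uniform, and let $L_s$ be the likelihood ratio of the data under $P^{(s)}$ relative to this law. Only the $N$ observations of Class-$J$ enter $L_s$, so $E_*L_s^2=(1+\theta^2)^N\le\sqrt K$. By the Cauchy--Schwarz and Jensen inequalities,
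\[
\sum_{s\in{\cal S}}E_sc_s(\hat h)=E_*\sum_{s\in{\cal S}}L_sc_s(\hat h)\le\Big(\sum_{s\in{\cal S}}E_*L_s^2\Big)^{1/2}\le K^{3/4}.
\]
Hence $\Delta_{N,\rho}(A,M')\ge\theta(1-2^{-1/4})/(2J)$. Finally, $\log(4\rho)\le K+2\le K^2$, so $\theta\ge\frac12\min\{1,\sqrt{\log\log(4\rho)/N}\}$. The result follows because $(1-2^{-1/4})/4>1/26$.
\end{proof}

The rule $M'$ in Theorem~\ref{thm:lower} may be designed with full knowledge of $A$, $N$ and $\rho$. So, for fixed $J$ and ${\cal X}=[0,1)$, the two theorems give
\[
\sup_A\ \inf_{M'\text{ monotone}}\Delta_{N,\rho}(A,M')\asymp\min\Big\{1,\sqrt{\log\log(4\rho)/N}\Big\},\qquad N\ge2,\ \rho\ge2 .
\]
This price stays bounded away from zero only when the imbalance ratio is doubly exponential in the minority size.

\subsection{An illustrative example}
\label{sec:example}

The surplus observations retained by $M$ can be decisive. Let $J=2$ and $\bn=(N^3,N)$ with $N\ge2$. Split a set of $2N^2$ points into two unknown halves, and let $P_1$ and $P_2$ be uniform on them. Let $A$ assign $x$ to Class-1 exactly when $x$ occurs in the sample from Class-1. Since $n_1^->N^3/4$, we have $\cR_{\bn^-}(A)\ge1-e^{-N/4}$. By \eqref{eq:price}, $\cR_{\bn}(M)\to1$ as $N\to\infty$, uniformly over the splits.

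Now consider any rule that sees only $N$ independent observations from each class, and choose the split uniformly at random. Given the data, all compatible splits are equally likely, and each half contains at least $N^2-N$ unobserved points. So the expected number of misclassified points is at least $N^2-N$. For some split, the expected balanced accuracy is therefore at most $1/2+1/(2N)$.

\section{Classification based on the labels of nearest neighbors}
\label{sec:nn}

One may ask whether a well-corrected nearest neighbor rule already has the properties in Theorem~\ref{thm:main}(i). Let $J=2$, ${\cal X}=\mathbb R^d$ and $n=n_1+n_2$. Code Class-1 by $+1$ and Class-2 by $-1$. Let ${\bf y}=(y_1,\ldots,y_n)$ list the training labels in increasing order of Euclidean distance from $x$. We consider rules that assign $x$ to Class-1 with probability $g({\bf y})$, where $g$ is defined on the sequences having $n_1$ entries equal to $+1$.

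Call $g$ \emph{increasing} if it does not decrease when two adjacent labels $(-1,+1)$ are changed to $(+1,-1)$. The binary classifier of \citet{garg} is increasing for every $k_{\max}\le n_2$, because such a change can only lengthen the waiting times for minority neighbors. The $k$-nearest neighbor rule after random undersampling is also increasing. Call $g$ a \emph{vote} if, for some $k$, it is a non-decreasing function of $y_1+\cdots+y_k$. Votes are increasing, and they include the $k$-nearest neighbor rule with any positive class weights.

Examples of non-monotone nearest neighbor rules are given by \citet[Section~6.8]{dgl}, and \citet{bleakley} study when chance can be beaten with one observation per class. The next result applies to arbitrarily large samples.

\begin{theorem}\label{thm:nn}
Let $J=2$ and $d\ge3$.

\noindent(i) If $g$ is increasing and not constant, then its expected balanced accuracy is less than $1/2$ for some pair of infinitely differentiable densities.

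\noindent(ii) Let $g$ and $g'$ be non-constant votes for class sizes $\bn\le\bn'$ with $\bn\ne\bn'$. Then $g'$ has strictly smaller expected balanced accuracy than $g$ for some pair of infinitely differentiable densities.
\end{theorem}

\begin{proof}
Let $f$ be a smooth density that equals $1$ near the origin. Let $\phi$ be a smooth function with compact support in this neighborhood and $\int\phi=0$. For small $\theta$, take $f_1=f(1+\theta\phi)$ and $f_2=f(1-\theta\phi)$. The expected balanced accuracy is $1/2+\theta\int\bar g\phi$, where $\bar g(x)$ is the expected value of $g$ at $x$.

When $\theta=0$, the ordered labels form a uniformly random arrangement ${\bf Y}$, independent of the ordered points $X_{(1)},\ldots,X_{(n)}$. Relative to this law, the likelihood ratio of the sample is $1+\theta\sum_rY_r\phi(X_{(r)})+O(\theta^2)$. Let $F(x,x')$ be the $f$-probability of the ball with center $x$ and radius $\|x-x'\|$. The density of $X_{(r)}$ at $x'$ is $n\binom{n-1}{r-1}F^{r-1}(1-F)^{n-r}f(x')$. So the expected balanced accuracy equals
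\begin{equation}\label{eq:exp}
\frac12+\theta^2\iint\Gamma_g(F(x,x'))\,\phi(x)\phi(x')\,dx\,dx'+O(\theta^3),
\end{equation}
where
\[
\Gamma_g(t)=\sum_{r=1}^n\beta_r\binom{n-1}{r-1}t^{r-1}(1-t)^{n-r},\qquad\beta_r=nE[g({\bf Y})Y_r].
\]

We claim that, with any non-constant polynomial $\Gamma$ in place of $\Gamma_g$, the double integral is negative for some $\phi$. For $x,x'$ near the origin, $F(x,x')$ is a constant multiple of $\|x-x'\|^d$. Hence
\[
\Gamma(F(x,x'))=\Gamma(0)+\lambda\|x-x'\|^\alpha(1+o(1))
\]
for some $\lambda\ne0$ and $\alpha\ge d\ge3$. As is classical \citep[see][]{schoenberg}, such a power gives an indefinite form on signed measures of total mass zero. Indeed, let ${\bf e}$ be a unit vector and let $t\downarrow0$. The masses $1,-1$ at $0,t{\bf e}$ give the value $-2\lambda t^\alpha(1+o(1))$. The masses $1,-2,1$ at $-t{\bf e},0,t{\bf e}$ give $(2^{\alpha+1}-8)\lambda t^\alpha(1+o(1))$. One of these values is negative for small $t$. Since the kernel is continuous, smoothing the corresponding masses gives the required $\phi$.

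If $g$ is increasing, then exchanging positions $r$ and $r+1$ shows that $\beta_r\ge\beta_{r+1}$. Equality holds only if $g$ is invariant under this exchange. If $g$ is not constant, at least one of these inequalities is therefore strict. Now
\[
\frac{d}{dt}\Gamma_g(t)=(n-1)\sum_{r=1}^{n-1}(\beta_{r+1}-\beta_r)\binom{n-2}{r-1}t^{r-1}(1-t)^{n-1-r}.
\]
So $\Gamma_g$ is not constant, and (i) follows from the claim and \eqref{eq:exp}. For a non-constant vote, only the term $r=k$ is non-zero, so $\Gamma_g$ has degree exactly $n-1\ge1$. In (ii), the polynomials $\Gamma_{g'}$ and $\Gamma_g$ thus have different positive degrees. Applying the claim to $\Gamma_{g'}-\Gamma_g$ completes the proof.
\end{proof}

In part (ii), the number of neighbors and the class weights may be chosen differently at the two sample sizes. So no schedule of these quantities, fixed in advance, makes non-constant votes safe against even one additional observation.

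\section{Concluding Remarks}
\label{sec:end}

For a fixed number of classes, any rule can be modified so that no additional observation lowers its expected balanced accuracy. Apart from a constant fraction of each class, the worst-case price depends on the imbalance ratio only through an iterated logarithm, and this dependence cannot be removed. Theorem~\ref{thm:main} also holds, with the same proof, for any known test priors: one replaces the averages over classes in $\cR(h)$ and in the steps of the walk by weighted averages.

Since $\cR(h)$ is linear in $h$, we may average the output of $M$ over its auxiliary randomness and over the orderings of each sample without changing $\cR_{\bn}(M)$. The resulting class probabilities are exactly reproducible, although the final label is still drawn from them. Our guarantees concern the expected average of the class recalls, and not each recall separately. The constants are large and grow polynomially in $J$, so we do not propose $M$ for small samples. Two questions remain open: whether non-randomized labels suffice, and whether a bound free of $J$ can charge each class only for its own sample size.

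\end{document}
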